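# A short complexity proof for generalized self-concordant Hessian-barrier algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian-barrier algorithm of Dvurechensky, Staudigl and Uribe [arXiv:1911.01522] minimizes a non-convex function with the help of a generalized self-concordant kernel of order $\nu\in(2,4]$. Its convergence and complexity theorems rest on a lower bound for the progress of one step, whose published proof treats eight cases. We obtain the same bound, with the same constants, from a single change of variables that works for every order. Both theorems are then derived from the definitions. The printed complexity theorem needs one constant corrected at $\nu=3$, and it needs a smallness condition on the tolerance that appears only inside its proof. We prove that this condition holds for all small tolerances if $\nu\le3$, and show by example that it cannot be dropped if $\nu>3$.

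## 1 Introduction

This paper concerns the problem
$$
f^*=\inf\{f(x):x\in\bar{\mathcal C},\ Ax=b\},\tag{P}
$$
where $\mathcal C\subset\mathbb R^n$ is open and convex, and $f$ need be neither convex nor differentiable on the boundary of $\mathcal C$. Building on [2], Dvurechensky, Staudigl and Uribe [1] proposed the interior-point method $\mathrm{HBA}(\mu,L)$. It reduces the potential $F_\mu=f+\mu h$ by gradient steps in the Hessian metric of a generalized self-concordant kernel $h$.

Their main theorem [1, Thm. 5.10] gives an explicit bound of order $\varepsilon^{-2}$ on the number of steps after which either $f(x^k)-f^*\le\varepsilon$ or the search direction has local norm at most $\varepsilon$. Its companion [1, Thm. 5.6] says that all accumulation points are stationary for $F_\mu$. We give a short proof of both.

### 1.1 Our Approach

The step size of HBA maximizes a scalar model with two parameters: the smoothness constant $a=L+\mu$, and a number $\delta$ that measures how fast the metric changes along the search direction. The difficulty is to bound the maximum $G(a,\delta)$ from below.

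In [1, App. B] the maximizer is substituted into the model, separately for $\nu\in(2,3)$, $\nu=3$, $\nu\in(3,4)$ and $\nu=4$. Each resulting expression is then studied in two regimes, through the signs of derivatives of auxiliary functions.

We keep the model in the integral form given by Taylor's formula. In this form $G$ is visibly non-increasing in both parameters and homogeneous of degree $-1$. Hence
$$
G(a,\delta)\ge\frac{G(1,\rho)}{\max\{a,\delta/\rho\}}\qquad\text{for every }\rho>0 .
$$
For a suitable $\rho$, this is exactly the estimate of [1].

### 1.2 Available complexity results

*Generalized self-concordant functions.* The function class, its upper model and the analytic form of the step size are due to Sun and Tran-Dinh [3], who extended the theory of [4]. The case analysis of [1] is used again for Frank–Wolfe methods in [9, App. C]. Carderera, Besançon and Pokutta [10] simplify the Frank–Wolfe analysis by passing to open-loop steps. They already use the monotonicity of the model's remainder, to replace it by a constant.

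*Self-concordant barriers.* Dvurechensky and Staudigl [11, 12] give compact $\mathcal O(\varepsilon^{-2})$ analyses of related barrier methods. These concern $\nu=3$, a different smoothness hypothesis and a different step size, so they do not yield the theorem of [1].

*Borrowed arguments.* Lemma 2.2 below is known [3, Props. 7 and 10], and we include its classical proof. Telescoping the potential from an approximate analytic center is taken from [1], and was used earlier in [8]. Tyurin [13] expresses optimal step sizes as integrals under a different generalized smoothness condition. Bounding an optimal step by a trial step is also the idea behind Cauchy-point estimates for trust-region methods. We have not found the scaling argument of Lemma 3.2 applied to the present model.

### 1.3 Our Contribution

1. We replace the case analysis of [1] by Lemma 3.2. The algorithm, the hypotheses, the range $\nu\in(2,4]$ and the constants in the decrease estimate are unchanged.
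2. We prove the convergence and complexity theorems (Theorems 4.2 and 4.3) for every $\mu>0$, without quoting any result on self-concordance.
3. We settle when the smallness condition used in the proof of [1, Thm. 5.10] is automatic. Read literally, that theorem is false for $\nu\ge3$. Remark 4.1 lists the differences from our statement, and Appendix A gives counterexamples.

Section 2 fixes the setting, Section 3 analyzes one step, and Section 4 proves the theorems.

*Notation.* We write $H(x)=\nabla^2h(x)$ and $\|v\|_x=\langle H(x)v,v\rangle^{1/2}$. If $H(x)\succ0$, the dual norm is $\|g\|_x^*=\langle H(x)^{-1}g,g\rangle^{1/2}$. The Bregman divergence is $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$, and $t_+=\max\{t,0\}$.

## 2 Setup and preliminaries

### 2.1 Generalized self-concordant functions

**Definition 2.1** ([3]). Let $h:\mathbb R^n\to(-\infty,\infty]$ be convex, lower semi-continuous, and of class $C^3$ on its open domain $\mathcal C$. It is *$(M,\nu)$-generalized self-concordant* if
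$$
|D^3h(x)[v,u,u]|\le M\|u\|_x^2\,\|v\|_x^{\nu-2}\,\|v\|_2^{3-\nu}\qquad\forall x\in\mathcal C,\ u\in\mathbb R^n,\ v\ne0 .
$$

Throughout, $h$ is such a function, with $M>0$ and $\nu\in(2,4]$. Put
$$
p:=\frac2{\nu-2}\ge1,\qquad \delta(x,v):=\frac Mp\,\|v\|_x^{\nu-2}\|v\|_2^{3-\nu},\qquad
r:=\begin{cases}\frac{\nu-2}{4-\nu}=\frac1{p-1}&\text{if }\nu<4,\\[2pt] 1&\text{if }\nu=4.\end{cases}
$$

**Lemma 2.2.** *Let $x\in\mathcal C$, $v\neq0$ and $\delta=\delta(x,v)$. If $t\ge0$ and $\delta t<1$, then $x+tv\in\mathcal C$ and*
$$
D_h(x+tv,x)\le\|v\|_x^2\int_0^t\frac{t-s}{(1-\delta s)^{p}}\,ds.\tag{2.1}
$$

*Proof.* Write $[0,T)=\{s\ge0:x+sv\in\mathcal C\}$, $q(s)=\|v\|_{x+sv}^2$ and $\ell=\frac Mp\|v\|_2^{3-\nu}$, so that $\delta=\ell q(0)^{1/p}$. Definition 2.1 with $u=v$ reads $|q'|\le p\ell q^{1+1/p}$. Thus $(q+\xi)^{-1/p}$ is $\ell$-Lipschitz on $[0,T)$ for every $\xi>0$, and
$$
(q(s)+\xi)^{-1/p}\ge(q(0)+\xi)^{-1/p}\left[1-\ell(q(0)+\xi)^{1/p}s\right].
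$$
If $\delta s<1$, the bracket is positive for small $\xi$. Raising to the power $-p$ and letting $\xi\downarrow0$ gives $q(s)\le q(0)(1-\delta s)^{-p}$. Taylor's formula now proves (2.1) whenever $t<T$.

If we had $T\le t$, this estimate would keep $h(x+sv)$ bounded above as $s\uparrow T$. Lower semi-continuity would then give $x+Tv\in\mathcal C$, which is impossible. ∎

The next lemma is a uniform version of a standard non-degeneracy property; compare [5, Thm. 4.1.3] and [12, Rem. 3.2].

**Lemma 2.3.** *If $\mathcal C$ contains no lines and $B\subset\mathbb R^n$ is bounded, there is $\sigma>0$ with $H(x)\succeq\sigma\,\mathrm{Id}$ for all $x\in B\cap\mathcal C$.*

*Proof.* Otherwise there are points $x_j\in\mathcal C$ with $x_j\to\bar x$, and Euclidean unit vectors $v_j\to\bar v$, such that $\|v_j\|_{x_j}\to0$. Then $\delta(x_j,\pm v_j)\to0$. By Lemma 2.2, for each $t\in\mathbb R$ we have $x_j+tv_j\in\mathcal C$ once $j$ is large. Hence $\bar x+\mathbb R\bar v\subset\bar{\mathcal C}$. The midpoints between this line and a fixed point of $\mathcal C$ form a line in $\mathcal C$, a contradiction. ∎

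### 2.2 The minimization problem

Let $\mathcal X=\{x\in\bar{\mathcal C}:Ax=b\}$ and $\mathcal X^\circ=\mathcal X\cap\mathcal C$. The following hypotheses of [1] are in force from now on.

**Assumption 1.** $\mathcal C$ contains no lines, $A$ has full row rank, and $\mathcal X^\circ\ne\varnothing$.

**Assumption 2.** $f:\mathbb R^n\to(-\infty,\infty]$ is lower semi-continuous, and is finite and $C^1$ on $\mathcal C$. Its sublevel sets in $\mathcal X$ are bounded. In particular, $f^*>-\infty$.

**Assumption 3.** The pair $(f,h)$ is $L$-smooth in the sense of [6, 7], for some $L>0$:
$$
f(z)\le f(x)+\langle\nabla f(x),z-x\rangle+LD_h(z,x)\qquad\forall x,z\in\mathcal C .
$$

**Assumption 4.** The starting point $x^0\in\mathcal X^\circ$ is a $\mathtt c$-analytic center, that is, $h\ge h(x^0)-\mathtt c$ on $\mathcal X$.

For $\mu>0$ set $F_\mu=f+\mu h$ and $\mathcal S_\mu=\{x\in\mathcal X:F_\mu(x)\le F_\mu(x^0)\}$. Assumption 4 gives
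$$
f(x)-f(x^0)\le F_\mu(x)-F_\mu(x^0)+\mu\mathtt c\qquad\forall x\in\mathcal X^\circ.\tag{2.2}
$$
The set $\mathcal S_\mu$ lies in $\mathcal X^\circ$, since $h=\infty$ outside $\mathcal C$. It is closed by lower semi-continuity, and bounded by (2.2) and Assumption 2. So it is compact. By Lemma 2.3 and continuity, the smallest and largest eigenvalues of $H$ over $\mathcal S_\mu$ satisfy $0<\sigma_h\le\tau_h<\infty$.

Since $\delta(x,v)=\frac Mp\|v\|_x\,(\|v\|_x/\|v\|_2)^{\nu-3}$, we obtain for $x\in\mathcal S_\mu$ and $v\ne0$
$$
\frac{\delta(x,v)}r\le\kappa_\mu\|v\|_x,\qquad\text{where }\ \kappa_\mu:=\frac M{pr}\max\left\{\sigma_h^{\frac{\nu-3}2},\tau_h^{\frac{\nu-3}2}\right\}.\tag{2.3}
$$

## 3 The Hessian-barrier method

### 3.1 Defining the search directions

At $x\in\mathcal X^\circ$, the direction $v=v(x)$ and the multiplier $y=y(x)$ solve
$$
H(x)v-A^\top y=-\nabla F_\mu(x),\qquad Av=0.\tag{3.1}
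$$
This system is non-singular, because $H(x)\succ0$ and $A$ has full row rank. Its solution is therefore continuous in $x$. With $\lambda=\|v\|_x$, it gives
$$
\langle\nabla F_\mu(x),v\rangle=-\lambda^2,\qquad\|\nabla F_\mu(x)-A^\top y\|_x^*=\lambda.\tag{3.2}
$$

### 3.2 The potential reduction step

For $a,\delta>0$ define the model and its optimal value by
$$
\eta_{a,\delta}(t):=t-a\int_0^t\frac{t-s}{(1-\delta s)^p}\,ds,\qquad G(a,\delta):=\sup_{0\le t<1/\delta}\eta_{a,\delta}(t).
$$
We have $\eta_{a,\delta}'=1-\Phi$, where $\Phi(t)=a\int_0^t(1-\delta s)^{-p}ds$. Since $p\ge1$, the function $\Phi$ increases from $0$ to $\infty$ on $[0,1/\delta)$. Thus $G(a,\delta)$ is positive, and it is attained at $\alpha(a,\delta):=\Phi^{-1}(1)<1/\delta$. Integration gives
$$
\Phi^{-1}(u)=\begin{cases}\frac1\delta\left[1-\left(1+\frac{\delta u}{ar}\right)^{-r}\right]&\text{if }\nu<4,\\[4pt]
\frac1\delta\left[1-e^{-\delta u/a}\right]&\text{if }\nu=4.\end{cases}\tag{3.3}
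$$
At $u=1$ and $a=L+\mu$ this is the step size of [1]. For $\nu=3$ it equals $1/(\delta+L+\mu)$.

One step of $\mathrm{HBA}(\mu,L)$ maps $x$ to
$$
x^+=x+\alpha\big(L+\mu,\delta(x,v)\big)\,v,\qquad v=v(x),\tag{3.4}
$$
with $x^+=x$ if $v=0$.

**Proposition 3.1.** *Let $x\in\mathcal X^\circ$, $v=v(x)\ne0$, $\lambda=\|v\|_x$ and $\delta=\delta(x,v)$. Then $x^+\in\mathcal X^\circ$ and*
$$
F_\mu(x^+)\le F_\mu(x)-\lambda^2G(L+\mu,\delta).
$$

*Proof.* Let $0\le t<1/\delta$. Lemma 2.2 and $Av=0$ give $x+tv\in\mathcal X^\circ$. By Assumption 3, (3.2) and (2.1),
$$
F_\mu(x+tv)\le F_\mu(x)-t\lambda^2+(L+\mu)D_h(x+tv,x)\le F_\mu(x)-\lambda^2\eta_{L+\mu,\delta}(t).
$$
Take $t=\alpha(L+\mu,\delta)$. ∎

The following lemma replaces the case analysis of [1, App. B].

**Lemma 3.2.** *For all $a,\delta,\rho>0$,*
$$
G(a,\delta)\ge\frac{G(1,\rho)}{\max\{a,\delta/\rho\}} .
$$

*Proof.* Put $w=\max\{a,\delta/\rho\}$, so that $a/w\le1$ and $\delta/w\le\rho$. If $0\le t<1/\rho$, then $t/w<1/\delta$, and the substitution $s\mapsto s/w$ gives
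$$
wG(a,\delta)\ \ge\ w\,\eta_{a,\delta}(t/w)\ =\ t-\frac aw\int_0^t\frac{t-s}{(1-\frac\delta w s)^p}\,ds\ \ge\ \eta_{1,\rho}(t).
$$
Take the supremum over $t$. ∎

We apply the lemma with $\rho=r$, and set $\gamma_\nu:=G(1,r)>0$.

*Remark 3.1.* The value of $\gamma_\nu$ is needed only for comparison with [1]. The number $G=\int_0^\alpha(1-\Phi(t))\,dt$ is the area between the graph of $\Phi$ and the level $1$, so it also equals $\int_0^1\Phi^{-1}(u)\,du$. For $(a,\delta)=(1,r)$, the integrand is $(1-(1+u)^{-r})/r$ if $\nu<4$, and $1-e^{-u}$ if $\nu=4$. Hence
$$
\gamma_3=1-\ln2,\qquad\gamma_4=e^{-1},\qquad\gamma_\nu=\frac1r\left(1+\frac{1-2^{1-r}}{1-r}\right)\ \text{ otherwise.}
$$
In the last case $1-r=\frac{2(3-\nu)}{4-\nu}$, so $\gamma_\nu=\frac{4-\nu}{\nu-2}\tilde\gamma_\nu$ in the notation of [1].

## 4 Complexity analysis of HBA

Let $(x^k)_{k\ge0}$ be generated by (3.4), and put $y^k=y(x^k)$ and $\lambda_k=\|v(x^k)\|_{x^k}$. Define
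$$
\tilde\omega_\nu(t):=\gamma_\nu\min\left\{\frac{t^2}{L+\mu},\frac t{\kappa_\mu}\right\},\qquad R_\mu:=f(x^0)-f^*+\mu\mathtt c .
$$

### 4.1 Asymptotic convergence

**Proposition 4.1.** *All iterates lie in $\mathcal S_\mu$ and satisfy $F_\mu(x^{k+1})\le F_\mu(x^k)-\tilde\omega_\nu(\lambda_k)$. Moreover,*
$$
f(x^K)-f^*+\sum_{k=0}^{K-1}\tilde\omega_\nu(\lambda_k)\le R_\mu\qquad\forall K\ge0.\tag{4.1}
$$

*Proof.* By Proposition 3.1, the iterates stay in $\mathcal S_\mu$. The decrease estimate is trivial if $\lambda_k=0$. Otherwise Proposition 3.1, Lemma 3.2 and (2.3) give
$$
F_\mu(x^k)-F_\mu(x^{k+1})\ge\frac{\gamma_\nu\lambda_k^2}{\max\{L+\mu,\kappa_\mu\lambda_k\}}=\tilde\omega_\nu(\lambda_k).
$$
Sum over $k<K$ and apply (2.2) at $x^K$. ∎

**Theorem 4.2.** *The sequence $(x^k)$ is bounded, and $\lambda_k\to0$. Every accumulation point $\bar x$ lies in $\mathcal X^\circ$ and satisfies $\nabla F_\mu(\bar x)=A^\top y(\bar x)$.*

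*Proof.* By (4.1), $\sum_k\tilde\omega_\nu(\lambda_k)\le R_\mu$, which forces $\lambda_k\to0$. The iterates and their accumulation points lie in the compact set $\mathcal S_\mu\subset\mathcal X^\circ$. Continuity gives $v(\bar x)=0$, and (3.1) completes the proof. ∎

### 4.2 Non-asymptotic bounds

Given $\varepsilon>0$, the method is stopped at the smaller of the two indices
$$
\mathbf K_1:=\min\left\{k\ge0:\tilde\omega_\nu(\lambda_k)<\frac{\gamma_\nu\varepsilon^2}{L+\mu}\right\},\qquad
\mathbf K_2:=\left\lceil\frac{(R_\mu-\varepsilon)_+(L+\mu)}{\gamma_\nu\varepsilon^2}\right\rceil.\tag{4.2}
$$
The choice in [1] is $\mu=4\varepsilon$. Then $R_\mu-\varepsilon=4\varepsilon(\mathtt c-\frac14)+f(x^0)-f^*$, and $\mathbf K_2=\mathcal O(\varepsilon^{-2})$.

**Theorem 4.3.** *Let $\nu\in(2,4]$ and $\varepsilon,\mu>0$.*

*(a) If $\mathbf K_2\le\mathbf K_1$, the output $x^{\mathbf K_2}\in\mathcal X^\circ$ satisfies $f(x^{\mathbf K_2})-f^*\le\varepsilon$.*

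*(b) Otherwise the output $x^{\mathbf K_1}\in\mathcal X^\circ$ satisfies $\lambda_{\mathbf K_1}<\max\{\varepsilon,\ \kappa_\mu\varepsilon^2/(L+\mu)\}$. In particular, $\lambda_{\mathbf K_1}<\varepsilon$ whenever*
$$
\kappa_\mu\varepsilon\le L+\mu.\tag{4.3}
$$

*(c) If $\nu\le3$, there is $\varepsilon_0>0$ such that (4.3) holds for all $\varepsilon\le\varepsilon_0$ and all $\mu\le1$.*

*Proof.* (a) For every $k<\mathbf K_2$ we have $\tilde\omega_\nu(\lambda_k)\ge\gamma_\nu\varepsilon^2/(L+\mu)$. So for $K=\mathbf K_2$, the sum in (4.1) is at least $R_\mu-\varepsilon$.

(b) By the definitions of $\mathbf K_1$ and $\tilde\omega_\nu$, either $\lambda_{\mathbf K_1}^2<\varepsilon^2$ or $\lambda_{\mathbf K_1}/\kappa_\mu<\varepsilon^2/(L+\mu)$.

(c) By (2.2), every $\mathcal S_\mu$ with $\mu\le1$ lies in the bounded set $\{x\in\mathcal X:f(x)\le f(x^0)+\mathtt c\}$. Lemma 2.3 gives $\sigma_h\ge\sigma>0$, with $\sigma$ independent of $\mu$. Since $\nu\le3$, it follows that $\kappa_\mu\le\bar\kappa:=\frac M{pr}\sigma^{(\nu-3)/2}$. Take $\varepsilon_0=L/\bar\kappa$. ∎

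*Remark 4.1 (Comparison with the printed theorem).* By Remark 3.1, $\tilde\omega_\nu$ is exactly the lower bound derived in [1, App. B], for each $\nu\in(2,4]$. For $\nu\ne3$, our $\gamma_\nu$ is the constant $\hat\gamma_\nu$ in the stopping times of [1]. Thus (a) and (b) with $\mu=4\varepsilon$ give [1, Thm. 5.10], subject to three points.

1. Condition (4.3) says that $\varepsilon$ lies on the quadratic branch of $\tilde\omega_\nu$. This restriction on the tolerance is imposed in the proof in [1], but not in the statement. Since $\kappa_{4\varepsilon}$ varies with $\varepsilon$, it is not evident that small tolerances satisfy it. They do for $\nu\le3$, by (c). For $\nu>3$ the conclusion can fail for all small $\varepsilon$; see Appendix A.2.
2. For $\nu=3$, the stopping times in [1] use $\hat\gamma_3=1$, although the decrease estimate there has the factor $1-\ln2$. If $1$ replaces $\gamma_3$ in (4.2), with $\tilde\omega_3$ unchanged, the proof above gives (a) as stated, and (b) with $\varepsilon/\sqrt{1-\ln2}$ in place of $\varepsilon$. The printed conclusion $\lambda_{\mathbf K_1}\le\varepsilon$ is then false in general; see Appendix A.1.
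3. For $\nu\in(3,4)$, the exponent of $\tau_h$ in [1, Lem. 5.8] has a sign misprint. We use the exponent proved in [1, App. B].

**Corollary 4.4.** *Let $(M,\nu)=(2,3)$, and suppose that $\|\nabla h(x)\|_x^*\le\sqrt\theta$ on $\mathcal C$. If $\mu=\varepsilon/\sqrt\theta$ and $\varepsilon\le L+\mu$, then at $k=\min\{\mathbf K_1,\mathbf K_2\}$,*
$$
f(x^k)-f^*\le\varepsilon\qquad\text{or}\qquad\|\nabla f(x^k)-A^\top y^k\|_{x^k}^*\le2\varepsilon .
$$

*Proof.* Here $\kappa_\mu=1$, so (4.3) holds. By (3.2), the dual norm is at most $\lambda_k+\mu\sqrt\theta$. Apply Theorem 4.3. ∎

*Remark 4.2 (A better constant).* We chose $\rho=r$ only to match [1]. For any $\rho>0$, the same proofs work with $G(1,\rho)$ and $r\kappa_\mu/\rho$ in place of $\gamma_\nu$ and $\kappa_\mu$. As $\rho\downarrow0$, we have $G(1,\rho)\ge\eta_{1,\rho}(1)\to\frac12$.

Let $N(\varepsilon)$ be the first index at which $\mathrm{HBA}(4\varepsilon,L)$ has $\lambda_k\le\varepsilon$ or $f(x^k)-f^*\le\varepsilon$. For $\nu\le3$, letting first $\varepsilon\downarrow0$ and then $\rho\downarrow0$ gives
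$$
\limsup_{\varepsilon\downarrow0}\varepsilon^2N(\varepsilon)\le2L\,(f(x^0)-f^*).
$$
The factor $2$ is smaller than $1/\gamma_\nu$, because $\eta_{1,r}(t)<t-t^2/2$ for $t>0$.

## 5 Conclusion

The analysis of HBA needs Taylor's formula along a ray, one rescaling and one telescoping sum. The rescaling uses only that the curvature bound $(1-s)^{-p}$ is positive and non-decreasing, which is why the order $\nu$ plays no role in it. The order matters when $\delta$ is compared with $\lambda$. For $\nu\le3$ this comparison is uniform as $\mu\downarrow0$. For $\nu>3$ it is not, and no single power of $1/\varepsilon$ bounds the iteration count over the whole class.

## Appendix A. Counterexamples to the printed statement

These examples support Remark 4.1 and are not used in the proofs above. In both, $\mathcal C=(0,\infty)$, there are no equality constraints, $L=1$ and $\mu=4\varepsilon$. The kernel is coercive and is minimized at $x^0=1$. The objective is concave and coercive on $[0,\infty)$, equals $+\infty$ elsewhere, and has $f^*=0$. So all hypotheses of [1] hold.

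### A.1 The case $\nu=3$

Take $h(x)=x-\ln x$, $M=2$, $f(x)=x$ and $\varepsilon\le1/10$, and write $a=1+\mu$. If $ax>\mu$, then $\delta=\lambda=ax-\mu$ and $x^+=ax/(a+\lambda)$. Hence $ax^+-\mu=\lambda/(a+\lambda)>0$. By induction,
$$
\lambda_0=1,\qquad\lambda_{k+1}=\frac{\lambda_k}{a+\lambda_k},\qquad f(x^k)-f^*>\frac\mu a>\varepsilon .
$$
Since $\lambda_k\le1<a$ and $\kappa_\mu=1$, every $\lambda_k$ lies on the quadratic branch of $\tilde\omega_3$. With $\hat\gamma_3=1$, the index $\mathbf K_1\ge1$ is therefore the first $k$ with $\lambda_k<\bar\varepsilon:=\varepsilon/\sqrt{1-\ln2}$. The sequence $(\lambda_k)$ decreases, so for all $k\le\mathbf K_1$,
$$
\lambda_k\ge\lambda_{\mathbf K_1}\ge\frac{\bar\varepsilon}{a+\bar\varepsilon}>\frac{1.8\,\varepsilon}{1.6}>\varepsilon .
$$
Neither alternative holds at the printed stopping time, although (4.3) is satisfied.

### A.2 The case $\nu\in(3,4]$

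Take $h(x)=x^2/2-\ln x$ and $f(x)=x^\beta$, with $0<\beta<(\nu-3)/2$. Since $h''=1+x^{-2}\ge1$, we have $|h'''|\le2(h'')^{3/2}\le2(h'')^{\nu/2}$. In particular, $M=4$ is admissible. Then $\delta(x,v)\ge2(1+x^{-2})^{(\nu-2)/2}|v|$, and $\alpha\delta<1$ gives
$$
|x^+-x|\le\tfrac12\min\{x,1\}^{\nu-2}\le x/2.\tag{A.1}
$$
The local norm of the search direction is
$$
\lambda=\frac{|\beta x^\beta+4\varepsilon(x^2-1)|}{\sqrt{1+x^2}} .
$$
If $\lambda\le\varepsilon$, then $\beta x^\beta+4\varepsilon(x^2-1)\le\varepsilon(1+x^2)$, and so $x\le z:=(5\varepsilon/\beta)^{1/\beta}$. The inequality $f(x)\le\varepsilon$ also implies $x\le z$.

Let $\varepsilon$ be so small that $2z<1$. Before either alternative can hold, the segments between consecutive iterates must cover $[z,2z]$. By (A.1), a segment meeting this interval starts at some $x\le4z$, and so has length at most $(4z)^{\nu-2}$. The number of steps is therefore at least
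$$
4^{2-\nu}z^{3-\nu}=\Omega\big(\varepsilon^{-(\nu-3)/\beta}\big).
$$
This exceeds $\mathbf K_2=\mathcal O(\varepsilon^{-2})$ for all small $\varepsilon$. The exponent becomes arbitrarily large as $\beta\downarrow0$.
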